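\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\eps}{\varepsilon}

\title{Minimax estimation of a concave distribution function with mixed interval
censored data: the critical moment of the number of inspections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under mixed case interval censoring, each subject is inspected a random number $K$ of
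times, and one learns which inspection interval contains its event time. For a concave
distribution function, Bayesian and maximum likelihood procedures are known to recover
the probabilities of these intervals in average $\ell_1$ loss if $\EE K^r<\infty$ for
some $r>1/2$. We ask how the attainable accuracy depends on the law of $K$. For every
such law and every sample size, we determine up to constants the minimax risk under the
least favourable placement of the inspections. The current status rate $n^{-2/5}$ is
attainable for all distributions of the inspection times if and only if
$\EE K^{1/3}<\infty$. Without concavity, the rate $n^{-1/3}$ is attainable for all of
them if and only if $\EE K^{1/2}<\infty$. The upper bounds require no density or
separation conditions on the inspection times.
\end{abstract}

\section{Introduction}\label{sec:intro}

In many follow-up studies, the event of interest can only be detected at a visit. The
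visits of a subject cut the time axis into intervals, and the record shows in which of
them the event took place. If the number $K$ of visits and their times vary between
subjects, the data are called \emph{mixed case interval censored}.

\citet{JMP} study such data when the distribution function $F$ of the event time is
concave. Their loss $d_n$ is the $\ell_1$ error in the probabilities of a subject's
intervals, averaged over the subjects. They prove posterior consistency in $d_n$ for
inspection times with arbitrary densities on a bounded interval. Their one further
condition on the inspections is
\begin{equation}\label{eq:JMP}
\EE K^r<\infty\quad\text{for some } r>1/2 .
\end{equation}
It may seem odd that frequent inspection should need to be restricted. However, an extra
visit adds a term to the loss as well as information to the data. This paper asks what
the net effect is. \emph{What accuracy in $d_n$ does the law of $K$ guarantee, and does
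the exponent $1/2$ mark a real threshold?}

\subsection{Related literature}

For current status data ($K=1$), the maximum likelihood estimator converges at rate
$n^{-1/3}$ \citep{GW}. Under concavity, \citet{DFJ04} obtain the uniform rate
$(\log n/n)^{2/5}$ for least squares. For $K=2$ the pointwise rate depends on whether
the two visits can be close together; see \citet{Birge99} and \citet{GK}. At the other
extreme, if event times are observed exactly, the minimax $L_1$ rate for a bounded
decreasing density on a bounded interval is $n^{-1/3}$ \citep{Birge87}.

In the mixed case, consistency of the unconstrained maximum likelihood estimator is
proved by \citet{SY} and \citet{VW00}. \citet{Song} gives rates of convergence and a
minimax lower bound under regularity conditions on the inspections. Consistency in $d_n$
under shape constraints is due to \citet{DFJ06}. Their argument supplies the tests used
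by \citet{JMP}, and this is where the exponent in \eqref{eq:JMP} enters. These two
papers are the closest to the present one. We know of no earlier result that gives the
minimax rate as a function of the law of $K$.

\subsection{Contribution}

We find this rate for every law of $K$, with and without concavity. The exponent $1/2$
turns out to be the exact threshold for the cube root rate in the \emph{unconstrained}
problem. Under concavity the threshold is $1/3$: the rate $n^{-2/5}$ holds for all
inspection schemes precisely when $\EE K^{1/3}<\infty$. In particular,
\eqref{eq:JMP} already allows estimation at rate $n^{-2/5}$, even though the expected
number of terms per subject in the loss may be infinite.

The basic tools are standard: the minimum distance method of \citet{Yat}, in the form
developed by \citet{DL}, and the hypercube argument of \citet{Ass}. The difficulty is the
interaction between subjects with very different numbers of visits. For the upper bound,
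we use the increments observed on frequently inspected subjects to reduce the dimension
of the model fitted to rarely inspected ones. Estimating a value of $F$ from observed
increments and values elsewhere is an idea found, for $K=2$, in \citet{Birge99}. For the
lower bound, we interlace the visits of different groups so that no group carries
information about the perturbations that affect another.

\subsection{Outline}

Section~\ref{sec:model} fixes the model and notation. Section~\ref{sec:rates} states the
results and derives them from two lemmas. Section~\ref{sec:est} constructs the estimator.
The lemmas are proved in the appendix.

\section{Model, loss and risk}\label{sec:model}

\subsection{Model and loss}

Subject $i\in\{1,\dots,n\}$ has $K_i\ge1$ inspection times
$0<T_{i,1}<\dots<T_{i,K_i}\le L$, collected in a vector $T^i$. Put $T_{i,0}=0$ and
$T_{i,K_i+1}=\infty$. The pairs $(K_i,T^i)$ are independent. The event times
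$X_1,\dots,X_n$ are independent of these pairs and i.i.d.\ with distribution function
$F$. The data $\cD_n$ consist of the pairs $(K_i,T^i)$ and the indicators
\[
\Delta_{i,l}=\ind\{T_{i,l-1}<X_i\le T_{i,l}\},\qquad 1\le l\le K_i+1 .
\]
The $K_i$ need not have the same law, so they may be fixed numbers. An \emph{inspection
scheme} is a choice of the conditional laws of $T^i$ given $K_i$. We call it
\emph{regular} if, given $K_i=k$, the vector $T^i$ has a Lebesgue density $g_k$ that does
not depend on $i$. The model of \citet{JMP} has i.i.d.\ $K_i$ and a regular scheme.

Let $\bp(F)$ be the array with entries $F(T_{i,l})-F(T_{i,l-1})$. For an array
$v=(v_{i,l})$ and a set $\cG$ of subjects, write
$\|v\|_\cG=\sum_{i\in\cG}\sum_{l=1}^{K_i+1}|v_{i,l}|$. We drop the subscript if $\cG$
contains all subjects. The loss is
\[
d_n(G,F)=n^{-1}\|\bp(G)-\bp(F)\| .
\]

\subsection{Parameter classes and risk}

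We treat two classes together, indexed by $s\in\{1,2\}$:
\begin{align*}
\cF_1&=\{\text{all distribution functions with } F(0)=0\},\\
\cF_2&=\{F\in\cF_1: F \text{ is concave on } [0,\infty),\ f(0)\le M\}.
\end{align*}
Here $f$ is the right derivative of $F$ and $M>0$. Put
\[
\theta=\frac{s}{2s+1},\qquad B_1=1,\qquad B_2=1+ML ,
\]
so that $n^{-\theta}$ is the current status rate. For a given inspection scheme, the
minimax risk is
\[
R_{n,s}=\inf_{\hat F}\sup_{F\in\cF_s}\EE_F\,d_n(\hat F,F),
\]
where the infimum is over all estimators, randomised or not. The letter $C$ and the
symbol $\lesssim$ refer to absolute constants. The letter $c$ denotes a positive constant
that is absolute if $s=1$ and depends only on $ML$ if $s=2$.

\section{Minimax rates}\label{sec:rates}

Let $\kappa=\kappa_{n,s}$ solve
\begin{equation}\label{eq:kappa}
\kappa^{2s-1}=\sum_{i=1}^n\EE\Big[\min(K_i/\kappa,1)^{1/(s+1)}\Big].
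\end{equation}
The left side increases in $\kappa$, and the right side is continuous and nonincreasing.
So the solution is unique, and $1\le\kappa\le n^{1/(2s-1)}$. An equivalent form of
\eqref{eq:kappa} is
\begin{equation}\label{eq:rate}
\frac{\kappa^s}{n}
=n^{-\theta}\Big(\frac1n\sum_{i=1}^n\EE\big[(K_i\wedge\kappa)^{1/(s+1)}\big]\Big)^{1-\theta}.
\end{equation}

\begin{thm}\label{thm:main}
Let $s\in\{1,2\}$ and $n\ge1$, and let the laws of $K_1,\dots,K_n$ be arbitrary.
\begin{enumerate}
\item[(i)] There is an estimator $\hat F_n$, depending only on $\cD_n$, $L$ and $s$, and
concave if $s=2$, such that for every inspection scheme
\[
\sup_{F\in\cF_s}\EE_F\,d_n(\hat F_n,F)\le CB_s\,\kappa^s/n .
\]
\item[(ii)] There is a regular inspection scheme for which $R_{n,s}\ge c\,\kappa^s/n$.
\end{enumerate}
\end{thm}

The scheme in (ii) depends on $n$. The next theorem identifies the critical moment and
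shows that a single scheme is enough to make it necessary.

\begin{thm}\label{thm:moment}
Let $s\in\{1,2\}$, and let the $K_i$ be i.i.d.\ copies of $K$.
\begin{enumerate}
\item[(i)] If $\EE K^{1/(s+1)}<\infty$, then for every inspection scheme and every $n$,
\[
R_{n,s}\le CB_s\big(\EE K^{1/(s+1)}\big)^{1-\theta}\,n^{-\theta}.
\]
\item[(ii)] If $\EE K^{1/(s+1)}=\infty$, there is a regular inspection scheme, not
depending on $n$, for which $n^{\theta}R_{n,s}\to\infty$.
\end{enumerate}
\end{thm}

\begin{ex}
Suppose $\PP(K\ge k)\asymp k^{-r}$ with $r>0$. As $\kappa\to\infty$, the truncated moment
in \eqref{eq:rate} is of order $1$, $\log\kappa$ or $\kappa^{1/(s+1)-r}$, according as $r$
is above, at or below $r_*=1/(s+1)$. This gives the first three rows of the following
table of worst case rates. The last row is for $K_i\equiv k$ and holds uniformly in $k$.
\begin{center}
\begin{tabular}{lll}
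\toprule
 & concave, $r_*=1/3$ & unconstrained, $r_*=1/2$\\
\midrule
$r>r_*$ & $n^{-2/5}$ & $n^{-1/3}$\\
$r=r_*$ & $n^{-2/5}(\log n)^{3/5}$ & $n^{-1/3}(\log n)^{2/3}$\\
$r<r_*$ & $n^{-(1+r)/(3+r)}$ & $n^{-r/(1+r)}$\\
$K_i\equiv k$ & $\min(k^{1/5}n^{-2/5},\,n^{-1/3})$ & $\min(k^{1/3}n^{-1/3},\,1)$\\
\bottomrule
\end{tabular}
\end{center}
\end{ex}

\begin{rem}
Both bounds have Bayesian consequences. A posterior draw is a randomised estimator. So if
$\EE K^{1/3}=\infty$, then under the scheme of Theorem~\ref{thm:moment}(ii) no sequence of
priors has expected posterior loss $O(n^{-2/5})$ uniformly over $\cF_2$.

Conversely, let $\Pi$ be any prior on concave members of $\cF_1$ with
$\bar M=\int f(0)\,d\Pi<\infty$. If $F_0\sim\Pi$ and $F$ is a posterior draw, then
$(F,\cD_n)$ and $(F_0,\cD_n)$ have the same law. The estimator $\hat F_n$ does not depend
on $M$, so Theorem~\ref{thm:main}(i) applies with $M=f_0(0)$. Hence, for every scheme,
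\[
\EE\,d_n(F,F_0)\le2\,\EE\,d_n(\hat F_n,F_0)\le C(1+\bar ML)\,\kappa_{n,2}^2/n .
\]
This is an average over the prior. We do not settle whether the Dirichlet mixture
posterior of \citet{JMP}, or the maximum likelihood estimator, comes close to the minimax
rate uniformly in $F_0$ and in the scheme.
\end{rem}

\subsection{Proofs}

The theorems follow from two lemmas, which are proved in Section~\ref{sec:app}. The first
concerns a fixed set of inspection times.

\begin{lem}\label{lem:upper}
Let all $K_i$ and $T^i$ be nonrandom, and let $\kappa$ solve \eqref{eq:kappa}. Then the
estimator of Section~\ref{sec:est} satisfies
$\EE_F\|\bp(\hat F_n)-\bp(F)\|\le CB_s\kappa^s$ for all $F\in\cF_s$.
\end{lem}

\begin{lem}\label{lem:lower}
Put $k_j=2^{(s+1)j}$ for $j\ge0$. Let $\iota:\{1,2,\dots\}\to\{0,1,\dots\}$ satisfy
$k_{\iota(k)}\le k$, and put $n_j=\sum_i\PP(\iota(K_i)=j)$. Let $\ell_j\ge0$ satisfy
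$\sum_j\ell_j\le1$, with $\ell_j>0$ whenever $n_j>0$. Then there is a regular inspection
scheme, depending only on $s$, $L$, $\iota$ and $(\ell_j)$, for which
\begin{equation}\label{eq:lower}
nR_{n,s}\ge c\sum_{j\ge0}
\min\big\{n_jk_j^{1-s}\ell_j^s,\ (2^jn_j)^{1-\theta}\ell_j^{\theta}\big\}.
\end{equation}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Condition on the $(K_i,T^i)$ and apply Lemma~\ref{lem:upper}. The resulting bound
involves the solution $\hat\kappa$ of \eqref{eq:kappa} for the observed $K_i$. Considering
the cases $\hat\kappa\le\kappa$ and $\hat\kappa>\kappa$ separately gives
\[
\hat\kappa^{2s-1}\le\kappa^{2s-1}+\sum_i\min(K_i/\kappa,1)^{1/(s+1)} .
\]
Thus $\EE\hat\kappa^{2s-1}\le2\kappa^{2s-1}$. Since $s\le2s-1$, Jensen's inequality gives
$\EE\hat\kappa^s\le2\kappa^s$.

(ii) Let $\iota(k)$ be the largest $j$ with $k_j\le k\wedge\kappa$. Put
\[
A_*=\sum_i\EE\big[(K_i\wedge\kappa)^{1/(s+1)}\big]=\kappa^{s/(1-\theta)},
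\qquad \ell_j=2^jn_j/A_* .
\]
Then $1/2\le\sum_j\ell_j\le1$. With $u_j=(k_j/\kappa)^{s/(s+1)}$, the $j$th term of the
sum in \eqref{eq:lower} equals
\[
\ell_j\kappa^s\min\{(\ell_j/u_j)^s,1\}.
\]
Only indices with $k_j\le\kappa$ occur, and over these $\sum_ju_j\le2$. The indices with
$\ell_j<u_j/8$ therefore contribute at most $1/4$ to $\sum_j\ell_j$. The others contribute
at least $1/4$, so the sum in \eqref{eq:lower} is at least $8^{-s}\kappa^s/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moment}]
Part (i) follows from Theorem~\ref{thm:main}(i) and \eqref{eq:rate}.

For (ii), let $\iota(k)$ be the largest $j$ with $k_j\le k$. Put $p_j=\PP(\iota(K)=j)$,
$\alpha_j=2^jp_j$ and $U_j=1+\alpha_0+\dots+\alpha_j$. By assumption
$\sum_j\alpha_j=\infty$. The Abel--Dini theorem then gives $\sum_j\alpha_j/U_j=\infty$
and $\sum_j\alpha_j/U_j^{1/\theta}<\infty$. Take $\ell_j$ proportional to
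$\alpha_j/U_j^{1/\theta}$, with sum one. The scheme of Lemma~\ref{lem:lower} does not
depend on $n$, and
\[
n^\theta R_{n,s}\ge c\sum_j
\min\big\{n^\theta p_jk_j^{1-s}\ell_j^s,\ \alpha_j^{1-\theta}\ell_j^\theta\big\}.
\]
By monotone convergence the sum tends to $\sum_j\alpha_j^{1-\theta}\ell_j^\theta$, which
is a positive multiple of $\sum_j\alpha_j/U_j=\infty$.
\end{proof}

\section{Construction of the estimator}\label{sec:est}

In this section the $K_i$ and $T^i$ are fixed, $\kappa$ solves \eqref{eq:kappa}, and
$D=\kappa^s\ge1$. We estimate the array $\bp(F)$ group by group, and then choose a
distribution function that fits the result. Each group is handled by the following
minimum distance rule.

Let $\cG$ be a set of subjects and $V$ an affine space of arrays indexed by $\cG$. Let
$\Sigma$ be the finite set of sign arrays of differences $v-v'$ with $v,v'\in V$, where
zero has sign $+1$. Put $|x|_\Sigma=\max_{\sigma\in\Sigma}|\langle\sigma,x\rangle|$. Then
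$|x|_\Sigma\le\|x\|_\cG$, with equality for differences of elements of $V$. Hence
$|v-\Delta|_\Sigma$ attains its minimum over $v\in V$ on a compact convex set. We call the
minimiser of least Euclidean norm the \emph{fit of $V$ to $\cG$}.

\begin{lem}\label{lem:fit}
If $\dim V\le\nu$ with $\nu\ge1$, then the fit $\hat v$ satisfies
\[
\EE_F\|\hat v-\bp(F)\|_\cG\le3\inf_{v\in V}\|v-\bp(F)\|_\cG+C\sqrt{\nu|\cG|}.
\]
\end{lem}

\paragraph{Step 1: levels.}
Let $\cG_\infty=\{i:K_i>\kappa\}$. Any other subject has \emph{level} $j\ge0$ if
$2^j\le K_i^{1/(s+1)}<2^{j+1}$. Let $\cG_j$ be the set of subjects of level $j$, and put
$n_j=|\cG_j|$. By \eqref{eq:kappa},
\begin{equation}\label{eq:A}
|\cG_\infty|\le\kappa^{2s-1},\qquad A:=\sum_{j\ge0}2^jn_j\le D^{(2s+1)/(s+1)} .
\end{equation}
If $s=1$, set $\hat v=0$ on $\cG_\infty$. If $s=2$, divide $[0,L]$ into
$\lceil\kappa\rceil$ equal parts. Fit to $\cG_\infty$ the space of arrays $\bp(G)$, where
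$G$ is continuous on $[0,L]$ and affine on each part, with $G(0)=0$ and $G(\infty)=1$.
Steps 2--4 involve only the subjects outside $\cG_\infty$, and are skipped if there are
none.

\paragraph{Step 2: blocks.}
List the visits of these subjects in order of time, breaking ties by subject number.
Going from left to right, cut the list into blocks $Q_1,\dots,Q_N$, each as long as
possible subject to
\begin{equation}\label{eq:block}
m_a\le D\quad(s=1),\qquad\qquad m_aw_a\le DL\quad(s=2).
\end{equation}
Here $m_a$ is the number of \emph{distinct subjects} with a visit in $Q_a$, and
$[x_a,x_a+w_a]$ is the time span of $Q_a$. A single visit always satisfies
\eqref{eq:block}.

Let $m_{j,a}$ be the number of subjects of level $j$ with a visit in $Q_a$, and set
$m_{j,0}=m_{j,N+1}=0$. For $1\le a\le N$ put
\[
\lambda_{j,a}=m_{j,a-1}+m_{j,a}+m_{j,a+1},\qquad \rho_a=\sum_j2^{-sj}\lambda_{j,a}.
\]
The \emph{height} $h_a$ is the largest integer $h\ge0$ with $2^{sh}\rho_a\le m_a$. If
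there is no such integer, or if $a=N$, set $h_a=0$. Let $C_a$ be the set of subjects of
level at least $h_a$ with a visit in $Q_a$. Then
\begin{equation}\label{eq:height}
|C_a|\ge m_a/2,\qquad\qquad \lambda_{j,a}\le2^{j-h_a}m_a\quad\text{for } j<h_a .
\end{equation}
Both claims are trivial if $h_a=0$. Otherwise
$\lambda_{j,a}\le2^{sj}\rho_a\le2^{s(j-h_a)}m_a$, and
$\sum_{j<h_a}m_{j,a}\le2^{s(h_a-1)}\rho_a\le m_a/2$.

\paragraph{Step 3: interpolation.}
Let $t_{i,a}$ be the time of the first visit of subject $i$ in $Q_a$, and let $\tau_a$ be
the mean of $t_{i,a}$ over $i\in C_a$. Put $\tau_0=0$ and $\tau_{N+1}=2L$. For
$z=(z_0,\dots,z_{N+1})$ and $1\le a\le N$, define
\[
P_az(t)=z_a\quad(s=1),\qquad
P_az(t)=z_a+(t-\tau_a)\frac{z_{a+1}-z_{a-1}}{\tau_{a+1}-\tau_{a-1}}\quad(s=2).
\]
The denominator is at least $w_a$. It is positive, because for $s=2$ the maximality of the
blocks forces $x_a<x_{a+1}$. In both cases,
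\begin{equation}\label{eq:mean}
|C_a|^{-1}\sum_{i\in C_a}P_az(t_{i,a})=z_a .
\end{equation}
Give a visit at time $t$ in $Q_a$ the value $P_az(t)$, and give the times $0$ and $\infty$
the values $0$ and $1$. Taking successive differences for each subject produces an array
$\bp[z]$, which is affine in $z$.

\paragraph{Step 4: reduction of dimension.}
Fix a level $j$ with $n_j>0$. Fitting all coordinates of $z$ to $\cG_j$ would be too
costly. We therefore keep a random set $S_j$ of \emph{anchor} blocks, and tie the other
blocks to them through increments observed on subjects of higher level.

Independently of the data and of each other, include the indices $a\in\{1,\dots,N\}$ in
$S_j$ with probabilities
\[
\min\{1,2^{-3(h_a-j)/2}\}.
\]
Thus $N\in S_j$, and $a\notin S_j$ implies $h_a>j$. For $a\notin S_j$ and $i\in C_a$, let
$b=b(i,a)$ be the largest $b<a$ such that
\[
b\in S_j,\qquad h_b=h_a,\qquad i\in C_b .
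\]
If there is none, put $b=0$, with the conventions $t_{i,0}=0$ and $P_0z=0$. Let
$J_{i,a}=(t_{i,b},t_{i,a}]$. The indicator $\ind\{X_i\in J_{i,a}\}$ is observed.

For $y=(y_0,\dots,y_{N+1})$, put $Z_0(y)=0$ and $Z_a(y)=y_a$ for $a\in S_j\cup\{N+1\}$.
For the remaining $a$, put
\begin{equation}\label{eq:Z}
Z_a(y)=\frac1{|C_a|}\sum_{i\in C_a}
\Big(P_{b}\,y(t_{i,b})+\ind\{X_i\in J_{i,a}\}\Big),\qquad b=b(i,a).
\end{equation}
The map $Z$ is affine, and it uses only coordinates of $y$ within distance one of $S_j$.
So the arrays $\bp[Z(y)]$, restricted to $\cG_j$, form an affine space $V_j$ of dimension
at most $3|S_j|$. This space depends on the event times only through subjects of level
greater than $j$. On $\cG_j$, let $\hat v$ be the fit of $V_j$.

\paragraph{Step 5: projection.}
Let $\bar v$ be the expectation of $\hat v$ over the sets $S_j$, with the data held fixed.
Choose $\hat F_n\in\cF_1$, concave if $s=2$, to minimise $\|\bp(\hat F_n)-\bar v\|$ to
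within $1$. To make the choice measurable, take the first suitable member in an enumeration
of the piecewise linear candidates with rational vertices.

\begin{rem}
The construction shows that the rate can be attained. We make no claim that the minimum
distance fits can be computed efficiently.
\end{rem}

\section{Appendix: proofs of technical results}\label{sec:app}

\subsection{Proof of Lemma \ref{lem:upper}}

\begin{proof}
Step 5 gives $\|\bp(\hat F_n)-\bp(F)\|\le2\|\bar v-\bp(F)\|+1$. By Jensen's inequality it
is enough to prove
\begin{equation}\label{eq:goal}
\EE\|\hat v-\bp(F)\|\lesssim B_sD ,
\end{equation}
where the expectation is over the data and the anchors.

\medskip\noindent\emph{The group $\cG_\infty$.}
If $s=1$, its contribution is $|\cG_\infty|\le D$. If $s=2$, let $G$ be the linear
interpolant of $F$ on the grid of Step 1. Since $f$ decreases,
$\int_0^L|f-G'|\le ML/\kappa$. Each subject therefore contributes at most $2ML/\kappa$ to
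$\|\bp(G)-\bp(F)\|$. As $|\cG_\infty|\le\kappa^3$, Lemma~\ref{lem:fit} bounds the expected
loss on this group by $CB_2\kappa^2=CB_2D$.

\medskip\noindent\emph{A weighted count of the blocks.}
We claim that
\begin{equation}\label{eq:AW}
W:=\sum_{a=1}^N2^{-h_a}\quad\text{satisfies}\quad AW\lesssim D^2 .
\end{equation}
For $a<N$, adding the next visit to $Q_a$ violates \eqref{eq:block}, and it raises the
number of subjects to at most $2m_a$. If $s=1$, this gives $m_a>D/2$. If $s=2$, it gives
$2m_a(x_{a+1}-x_a)>DL$, and hence $\sum_{a<N}1/m_a\le2/D$.

A subject of level $j$ visits at most $2^{(s+1)(j+1)}$ blocks, so
$\sum_a\rho_a\le3\cdot2^{s+1}A\le24A$. The definition of $h_a$ gives
$2^{-h_a}\le2(\rho_a/m_a)^{1/s}$ for $a<N$. Summing over $a$, with the Cauchy--Schwarz
inequality if $s=2$, and using \eqref{eq:A}, we obtain
\[
W\le1+2(48A/D)^{1/s}\lesssim D^{1/(s+1)} .
\]
A second use of \eqref{eq:A} proves \eqref{eq:AW}.

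\medskip\noindent\emph{Approximation error.}
Put $z^*_a=F(\tau_a)$ for $0\le a\le N+1$. Let $\eps_a$ be the total variation of
$F-P_az^*$ on $[x_a,x_a+w_a]$, and set $\eps_0=0$. This function vanishes at $\tau_a$, so
$\eps_a$ also bounds its absolute value on that interval.

If $s=1$, then $\sum_a\eps_a\le1$. If $s=2$, then the slope of $P_az^*$ and the values of
$f$ on the interval all lie between $f(\tau_{a+1})$ and $f(\tau_{a-1})$. Hence
$\eps_a\le w_a\{f(\tau_{a-1})-f(\tau_{a+1})\}$. In both cases \eqref{eq:block} gives
\begin{equation}\label{eq:bias}
\sum_am_a\eps_a\le2B_sD .
\end{equation}

Now let $z$ agree with $z^*$ in coordinates $0$ and $N+1$. On the span of $Q_a$, both the
variation and the supremum norm of $F-P_az$ are at most
$\eps_a+\sum_{|a'-a|\le1}|z_{a'}-z^*_{a'}|$. The visits of a subject in one block are
consecutive. Their contribution to that subject's $\ell_1$ error is at most the variation
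plus twice the supremum norm. Therefore
\begin{equation}\label{eq:approx}
\|\bp[z]-\bp(F)\|_{\cG_j}
\le3\sum_{a=1}^Nm_{j,a}\eps_a+3\sum_{a=1}^N\lambda_{j,a}|z_a-z_a^*| .
\end{equation}

Condition on $S_j$ and on the event times outside $\cG_j$. This fixes $V_j$ and leaves the
law of the data in $\cG_j$ unchanged. Apply Lemma~\ref{lem:fit}, and bound the infimum by
\eqref{eq:approx} with $z=Z(z^*)$. This gives
\begin{equation}\label{eq:three}
\EE\|\hat v-\bp(F)\|_{\cG_j}\lesssim
\sum_am_{j,a}\eps_a+\sqrt{n_j\,\EE|S_j|}+\Gamma_j ,
\end{equation}
where
\[
\Gamma_j=\EE\sum_{a\notin S_j}\lambda_{j,a}|Z_a(z^*)-z^*_a| .
\]
We sum the three terms over $j$. The first sum is bounded by \eqref{eq:bias}.

\medskip\noindent\emph{The cost of the anchors.}
The inclusion probabilities give
\[
\sum_j2^{-j}\,\EE|S_j|\le\sum_a2^{-h_a}\Big(2+\sum_{u\ge1}2^{-u/2}\Big)\le5W .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:AW},
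$\sum_j\sqrt{n_j\EE|S_j|}\le\sqrt{5AW}\lesssim D$.

\medskip\noindent\emph{The cost of the other blocks.}
Let $a\notin S_j$, and write $F(J)$ for the probability of an interval $J$. By
\eqref{eq:mean} and \eqref{eq:Z}, the difference $Z_a(z^*)-z_a^*$ is the mean over
$i\in C_a$ of
\[
(P_bz^*-F)(t_{i,b})+(F-P_az^*)(t_{i,a})+\big(\ind\{X_i\in J_{i,a}\}-F(J_{i,a})\big),
\qquad b=b(i,a).
\]
Given $S_j$, the last terms are independent and centred. With \eqref{eq:height} we get
\begin{equation}\label{eq:one}
\lambda_{j,a}\,\EE\big[|Z_a(z^*)-z_a^*|\,\big|\,S_j\big]
\le2^{1+j-h_a}\bigg\{\sum_{i\in C_a}(\eps_a+\eps_{b(i,a)})
+\Big(\sum_{i\in C_a}F(J_{i,a})\Big)^{1/2}\bigg\}.
\end{equation}

Fix a height $h>j$ and put $\pi=2^{-3(h-j)/2}$. Take a subject $i$ of level at least $h$,
and let $a_1<a_2<\cdots$ be the blocks of height $h$ that it visits. Then $i\in C_{a_r}$
for every $r$, and these blocks are anchors independently with probability $\pi$.

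For $r>u$, the event that $a_r\notin S_j$ and $b(i,a_r)=a_u$ has probability
$\pi(1-\pi)^{r-u}$. The sum of these probabilities over $r$ is at most one, so
\begin{equation}\label{eq:load1}
\EE\sum_{r:\,a_r\notin S_j}\eps_{b(i,a_r)}\le\sum_u\eps_{a_u}.
\end{equation}
Next fix $x>0$, and let $u$ be the first index with $t_{i,a_u}\ge x$. If there is no such
index, none of the intervals $J_{i,a_r}$ contains $x$. Otherwise, the event that
$a_r\notin S_j$ and $x\in J_{i,a_r}$ requires that $r\ge u$ and that none of
$a_u,\dots,a_r$ is an anchor. The expected number of such $r$ is at most $1/\pi$.
Integrating over $x$ with respect to $F$ gives
\begin{equation}\label{eq:load2}
\EE\sum_{r:\,a_r\notin S_j}F(J_{i,a_r})\le1/\pi .
\end{equation}

Let $N_h$ be the number of blocks of height $h$, and put
$n_{\ge h}=\sum_{j'\ge h}n_{j'}$. Sum \eqref{eq:one} over the blocks of height $h$ outside
$S_j$, and apply the Cauchy--Schwarz inequality to the square roots. By \eqref{eq:load1}
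and \eqref{eq:load2}, these blocks contribute to $\Gamma_j$ at most
\[
4\cdot2^{-(h-j)}\sum_{a:\,h_a=h}m_a\eps_a+2\cdot2^{-(h-j)/4}\sqrt{N_h\,n_{\ge h}} .
\]
Both coefficients have bounded sums over $j<h$. Also $\sum_h2^{-h}N_h=W$ and
$\sum_h2^hn_{\ge h}\le2A$. Hence
\[
\sum_j\Gamma_j\lesssim\sum_am_a\eps_a+\sum_h\sqrt{N_h\,n_{\ge h}}
\le2B_sD+\sqrt{2AW}\lesssim B_sD .
\]
This bounds the last term of \eqref{eq:three} and proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lower}}

\begin{proof}
Rescale time so that $L=3$, which leaves $ML$ unchanged. Only indices $j$ with $\ell_j>0$
are used below.

\medskip\noindent\emph{The inspection scheme.}
The points $x_{j,r}=(2r-1)/(2k_j)$, $1\le r\le k_j$, are all distinct, because the $k_j$
are distinct powers of two. We open up each $x_{j,r}$ into a window of length
$\ell_j/k_j$. Precisely, put
\[
\Phi(x)=x+\sum_{(j,r):\,x_{j,r}<x}\ell_j/k_j,\qquad
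I_{j,r}=\big(\Phi(x_{j,r}),\ \Phi(x_{j,r})+\ell_j/k_j\big).
\]
The windows $I_{j,r}$ are pairwise disjoint and lie in $(0,2)$. Those with index $j$ are at
distance at least $1/(2k_j)$ from each other and from the points $0$ and $2$.

A subject with $\iota(K_i)=j$ is inspected once in each of $I_{j,1},\dots,I_{j,k_j}$, at
independent uniform times. Its other $K_i-k_j$ visits are independent and uniform on
$(2,3)$. After sorting, this defines densities $g_k$. Values of $k$ with
$\ell_{\iota(k)}=0$ have probability zero, and for them $g_k$ is arbitrary.

\medskip\noindent\emph{The hypotheses.}
Put $\gamma=1/16$ if $s=1$, and $\gamma=\min(1/16,M/5)$ if $s=2$. Let $F_*$ have density
$\gamma(5-x)$ on $[0,3]$. Beyond $3$, let the density decrease linearly from $2\gamma$ to
zero, with the slope that gives total mass one. Fix a nonzero smooth function $\psi$ with
support in $(0,1)$ and $|\psi|,|\psi'|,|\psi''|\le1$.

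Fix an integer $j_0$. For each $j\le j_0$ with $n_j>0$, divide every window $I_{j,r}$ with
$r$ \emph{odd} into $q_j$ bins of width $\delta_j$, where
\[
q_j=\Big\lceil\big(n_jk_j^{1-2s}\ell_j^{2s}\big)^{1/(2s+1)}\Big\rceil,\qquad
\delta_j=\frac{\ell_j}{k_jq_j}.
\]
These choices ensure
\begin{equation}\label{eq:info}
k_j\delta_j^{2s}\le1,\qquad k_j\delta_j^{2s}\,n_j/q_j\le1 .
\end{equation}
For a bin $\beta$ with left endpoint $e$ and width $\delta_j$, put
$\psi_\beta(x)=\gamma\delta_j^s\psi((x-e)/\delta_j)$. For a vector $\omega$ of zeros and
ones indexed by the bins, define
\[
F_\omega=F_*+\sum_\beta\omega_\beta\psi_\beta .
\]
The bins are disjoint and $|\psi_\beta'|\le\gamma$. So $F_\omega$ is a distribution
function with a continuous density that is at least $\gamma$ on $[0,3]$. If $s=2$, then
also $|\psi_\beta''|\le\gamma$, so $F_\omega$ is concave, with density $5\gamma\le M$ at
zero. Thus $F_\omega\in\cF_s$. We bound the risk from below by its average over a uniform
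$\omega$.

\medskip\noindent\emph{The information in one bin.}
Condition on all $(K_i,T^i)$. Let $\beta$ be a bin with index $j$, and let $N_\beta$ be the
number of subjects with a visit in $\beta$. Changing $\omega_\beta$ affects only these
subjects. Each of them has $\iota(K_i)=j$ and exactly one visit in $\beta$. For each, two
interval probabilities change by at most $\gamma\delta_j^s$, and both probabilities are at
least $\gamma/(2k_j)$.

The $\chi^2$ divergence, and hence the Kullback--Leibler divergence, is therefore at most
$4\gamma k_j\delta_j^{2s}$ per subject. By Pinsker's inequality, the total variation
distance between the two laws of the data is at most
\[
\eta_\beta=\big(2\gamma k_j\delta_j^{2s}N_\beta\big)^{1/2}.
\]

\medskip\noindent\emph{The loss.}
Consider a subject $i$ with $\iota(K_i)=j\le j_0$ and an odd $r\le k_j$. Let $\beta$ be the
bin containing $T_{i,r}$. All perturbations vanish at $T_{i,r-1}$, which is either zero or
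in an even window. Hence
\[
\bp(F_\omega)_{i,r}=\bp(F_*)_{i,r}+\omega_\beta\psi_\beta(T_{i,r}).
\]
Pair the vectors $\omega$ that differ only at $\beta$. By the triangle inequality, applied
on the common part of the two laws, any estimator of this entry has average absolute error
at least
\[
\tfrac12|\psi_\beta(T_{i,r})|\,(1-\eta_\beta).
\]
This holds for randomised estimators as well.

Given $(K_i,T^i)$, the expectation of $N_\beta$ is at most $1+n_j/q_j$. By
\eqref{eq:info} and Jensen's inequality, the conditional expectation of $\eta_\beta$ is at
most $\sqrt{4\gamma}\le1/2$. Given $K_i$, the expectation of $|\psi_\beta(T_{i,r})|$ is
$\gamma\delta_j^s\int|\psi|$. There are at least $k_j/2$ odd values of $r$, so summing over
$i$ and $r$ gives
\[
nR_{n,s}\ge\frac\gamma8\Big(\int|\psi|\Big)\sum_{j\le j_0:\,n_j>0}n_jk_j\delta_j^s .
\]
Finally, $\lceil x\rceil\le2\max(1,x)$ implies
\[
n_jk_j\delta_j^s\ge2^{-s}\min\big\{n_jk_j^{1-s}\ell_j^s,\
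(2^jn_j)^{1-\theta}\ell_j^\theta\big\}.
\]
The scheme does not depend on $j_0$, so letting $j_0\to\infty$ proves \eqref{eq:lower}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:fit}}

This is the standard minimum distance argument, included because the subjects are not
identically distributed. We use two facts \citep[see][Chapters 3 and 4]{DL}. First, the
sets $\{x\ge0\}$, with $x$ ranging over a linear space of functions of dimension at most
$\nu$, have VC dimension at most $\nu$. Second, if a class $\mathcal E$ has VC dimension at
most $\nu$, with $\nu\ge1$, then for any points $y_1,\dots,y_m$ and independent uniform
signs $\xi_i$,
\[
\EE\sup_{E\in\mathcal E}\Big|\sum_{i=1}^m\xi_i\ind_E(y_i)\Big|\le C\sqrt{\nu m}.
\]

\begin{proof}
For any $v\in V$, the definition of the fit gives
\[
\|\hat v-v\|_\cG=|\hat v-v|_\Sigma\le2|v-\Delta|_\Sigma
\le2\|v-\bp(F)\|_\cG+2|\Delta-\bp(F)|_\Sigma .
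\]
Let $Y_i$ be the pair $(i,l)$ with $\Delta_{i,l}=1$. Each row of $\Delta-\bp(F)$ sums to
zero. So for $\sigma\in\Sigma$ and $E=\{\sigma=1\}$,
\[
\langle\sigma,\Delta-\bp(F)\rangle=2\sum_{i\in\cG}\big(\ind_E(Y_i)-\PP_F(Y_i\in E)\big).
\]
Symmetrisation needs only the independence of the $Y_i$. Together with the two facts
above, it gives $\EE_F|\Delta-\bp(F)|_\Sigma\le C\sqrt{\nu|\cG|}$. The triangle inequality
completes the proof.
\end{proof}

\end{document}
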